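# A Short Proof of Stability and Convergence of a Recurrent Neural Network for Convex Programs with Positive Definite Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the main theorem of Alipour, Rostamy and Malek (2011). The setting is a twice continuously differentiable convex program that has a Karush-Kuhn-Tucker point and whose objective has a positive definite Hessian. For initial states with nonnegative primal variables and inequality multipliers, the network is Lyapunov stable and each trajectory converges to a single equilibrium, whose primal part is the optimal solution. The known energy function is written with three squares. Its lower bound is then immediate, and its exact derivative takes three lines. No projection inequality, differentiability theorem for gap functions, saddle point theorem or invariance principle is needed. The same proof covers variational inequalities whose mapping has a continuous positive definite Jacobian.

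**Key words:** Projection neural network, convex programming, variational inequality, energy identity, Lyapunov stability.

## INTRODUCTION

Differential equations that solve constrained optimization problems go back to Pyne (1956), and Kennedy and Chua (1988) developed them as neural circuits. The model studied here is a projection network (Xia *et al.*, 2002) applied to the Karush-Kuhn-Tucker (KKT) conditions. Networks of this kind with nonlinear constraints were analyzed by Xia (2004), Xia and Feng (2005) and Alipour *et al.* (2011).

The established proof, followed by Alipour *et al.*, takes as its energy half the squared distance to an equilibrium plus the regularized gap function of Fukushima (1992). It imports a theorem giving the gradient of the gap function (see Gao and Liao, 2003), estimates the energy and its derivative by two projection inequalities (Pang, 1987), and applies LaSalle's invariance principle. Alipour *et al.* also use the saddle point theorem and a separate monotonicity calculation.

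Shorter arguments for related networks do not give the theorem. Alshahrani (2026) uses the squared distance alone, under a nonexpansiveness assumption, and Bansode *et al.* (2019) add a difference of Lagrangian values to it. Both functions can increase in the present setting (Example 2). Retnaraj *et al.* (2026) prove an exact dissipation identity for a gap function of firing-rate networks, which is a close relative of Lemma 2 below. Their theorem needs affine interactions and strict diagonal stability, and the zero diagonal block of a KKT Jacobian excludes the latter.

In this paper we prove Theorem 3 of Alipour *et al.* and its extension, their Theorem 4, by calculus alone. The energy is the established one. The expression of the gap function as a difference of squares goes back to Fukushima (1992), and it is classical that a stable cluster point of a trajectory is its limit. The simplification comes from writing both the network and the energy in terms of one vector $w$ of positive parts. The gradient theorem then reduces to the chain rule, and the projection inequalities are not needed. The energy turns out to be stationary only at equilibria, so a convergent subsequence replaces the invariance principle. Beyond calculus, we use only the existence, uniqueness and continuation theorem for locally Lipschitz differential equations.

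Section 2 states the problem and Section 3 rewrites the network. Section 4 proves the theorem, and Section 5 treats variational inequalities. Section 6 gives two examples, and the last section concludes.

## 2. Problem Formulation

Consider

$$\min f(x)\qquad \text{s.t.}\quad g(x)\ge 0,\quad Ax=b,\quad x\ge 0. \tag{1}$$

Here $A\in R^{r\times n}$, the functions $f,g_1,\dots,g_m:R^n\to R$ are twice continuously differentiable, each $g_j$ is concave, and $\nabla^2 f(x)$ is positive definite for $x\ge 0$. Let $\nabla g$ be the Jacobian of $g$, and put

$$u=(x,y,z),\qquad \Omega=R^n_+\times R^m_+\times R^r,\qquad 
H(u)=\begin{pmatrix}\nabla f(x)-\nabla g(x)^Ty-A^Tz\\ g(x)\\ Ax-b\end{pmatrix}.$$

The three blocks of a vector $v\in R^{n+m+r}$ are denoted by $v_x,v_y,v_z$. The norm is Euclidean, and $s^+=\max\{s,0\}$ is applied componentwise.

**Definition 1:**
An equilibrium $u^*\in\Omega$ is *Lyapunov stable on $\Omega$* if for every $\varepsilon>0$ there is $\delta>0$ such that every solution with $u(0)\in\Omega$ and $\|u(0)-u^*\|<\delta$ satisfies $\|u(t)-u^*\|<\varepsilon$ for all $t\ge0$.

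Alipour *et al.* also start in $\Omega$. They express stability through a continuously differentiable function that vanishes at $u^*$, is positive elsewhere on $\Omega$, and does not increase along solutions. We obtain both forms.

## 3. Neural Network Model

The network is

$$\frac{d}{dt}\begin{pmatrix}x\\y\\z\end{pmatrix}=V(u):=
\begin{pmatrix}-x+(x-\nabla f(x)+\nabla g(x)^Ty+A^Tz)^+\\ -y+(y-g(x))^+\\ b-Ax\end{pmatrix}. \tag{2}$$

Define

$$w_i(u)=\begin{cases}(H_i(u)-u_i)^+, & i\le n+m,\\ 0,& i>n+m.\end{cases}$$

We omit the argument $u$ when it is clear. Since $(-s)^+=s^+-s$,

$$V=w-H,\qquad\text{and}\qquad V_i=-\min\{u_i,H_i\}\quad\text{for } i\le n+m. \tag{3}$$

Thus $u^*$ is an equilibrium exactly when $\min\{u_i^*,H_i(u^*)\}=0$ for $i\le n+m$ and $Ax^*=b$. These are the KKT conditions of (1). In particular, every equilibrium satisfies

$$u^*\in\Omega,\qquad u_i^*H_i(u^*)=0\le u_iH_i(u^*)\quad\text{for all } i \text{ and all } u\in\Omega. \tag{4}$$

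Its primal part $x^*$ is feasible. For any feasible $x$, (4) and the concavity of $g$ give

$$(x-x^*)^T\nabla f(x^*)\ \ge\ y^{*T}\nabla g(x^*)(x-x^*)\ \ge\ y^{*T}(g(x)-g(x^*))\ \ge\ 0. \tag{5}$$

Since $f$ is strictly convex on $R^n_+$, the point $x^*$ is the unique optimal solution.

## 4. Analysis of the Dynamics and Global Convergence

Fix an equilibrium $u^*=(x^*,y^*,z^*)$ of (2).

**Lemma 1:**
Let $u\in\Omega$. Then:

i) $v^T\nabla H(u)v\ge0$ for every $v$, with equality only if $v_x=0$.

ii) $(u-u^*)^TH(u)\ge0$, with equality only if $x=x^*$, $V_y(u)=0$ and $V_z(u)=0$.

**Proof:**
i) The Jacobian of $H$ is

$$\nabla H(u)=\begin{pmatrix}\nabla^2f(x)-\sum_j y_j\nabla^2g_j(x)&-\nabla g(x)^T&-A^T\\ \nabla g(x)&0&0\\ A&0&0\end{pmatrix}.$$

The off-diagonal blocks cancel in the quadratic form. The upper left block is positive definite, because $\nabla^2f(x)$ is, $y\ge0$, and each $g_j$ is concave.

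ii) Put $v=u-u^*$. By (4) and the mean value theorem for $s\mapsto v^TH(u^*+sv)$, there is $\xi\in\Omega$ with

$$v^TH(u)=\sum_i u_iH_i(u^*)+v^T\nabla H(\xi)v.$$

Every term on the right is nonnegative. If all vanish, then $x=x^*$ by i), and $y_jg_j(x^*)=0$ for each $j$. Since $x^*$ is feasible, $\min\{y_j,g_j(x)\}=0$ and $Ax=b$. By (3), $V_y=0$ and $V_z=0$. ∎

Now define

$$E(u)=\tfrac12\|u-u^*\|^2+\tfrac12\|H(u)\|^2-\tfrac12\|w(u)\|^2. \tag{6}$$

On $\Omega$ we have $0\le w_i\le|H_i|$, and at $u^*$ we have $w=H$. Therefore

$$E(u)\ge\tfrac12\|u-u^*\|^2\quad\text{on }\Omega,\qquad E(u^*)=0. \tag{7}$$

**Lemma 2:**
The function $E$ is continuously differentiable. Along solutions of (2) it satisfies $\frac{d}{dt}E(u)=-D(u)$, where

$$D(u)=(u-u^*)^TH+V^T\nabla H\,V+w^Tu^*. \tag{8}$$

**Proof:**
The function $\frac12(s^+)^2$ has the continuous derivative $s^+$, which gives the first claim. Write $\dot H=\nabla H\,V$. By the chain rule and $V=w-H$,

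$$\begin{aligned}
\frac{dE}{dt}&=(u-u^*)^TV+H^T\dot H-w^T(\dot H-V)\\
&=(u-u^*)^T(w-H)-V^T\dot H+w^TV\\
&=-D(u)+w^T(u+V).
\end{aligned}$$

The last product is zero, because $w_i\neq0$ implies $V_i=-u_i$ by (3). ∎

**Theorem 1:**
Assume the hypotheses of Section 2, and let $u^*=(x^*,y^*,z^*)$ be any equilibrium of (2). Then:

i) Every solution starting in $\Omega$ exists and stays in $\Omega$ for all $t\ge0$. The point $u^*$ is Lyapunov stable on $\Omega$, with Lyapunov function (6).

ii) Every such solution converges to an equilibrium $(x^*,\bar y,\bar z)$. In particular, $x(t)$ tends to the optimal solution of (1), and $u(t)\to u^*$ if the multipliers are unique.

**Proof:**
i) The field $V$ is locally Lipschitz, so there is a unique maximal solution from $u(0)\in\Omega$. For $i\le n+m$, (3) gives $\dot u_i\ge-u_i$. Hence $e^tu_i(t)$ is nondecreasing and the solution stays in $\Omega$.

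On $\Omega$ all three terms of (8) are nonnegative: the first two by Lemma 1, and the third because $u^*\in\Omega$. By Lemma 2 and (7),

$$\tfrac12\|u(t)-u^*\|^2+\int_0^tD(u(s))\,ds\ \le\ E(u(0)). \tag{9}$$

So the solution is bounded and exists for all $t\ge0$. Since $E(u(0))\to0$ as $u(0)\to u^*$, (9) also proves stability.

ii) By (9), there are times $t_k\to\infty$ with $D(u(t_k))\to0$. Passing to a subsequence, we may assume $u(t_k)\to\bar u\in\Omega$. As $D$ is continuous, all three terms of (8) vanish at $\bar u$. Lemma 1 ii) gives $\bar x=x^*$, $V_y(\bar u)=0$ and $V_z(\bar u)=0$. Lemma 1 i) gives $V_x(\bar u)=0$.

Thus $\bar u$ is an equilibrium, and it is stable by part i) applied to $\bar u$. Given $\varepsilon>0$, take the corresponding $\delta$ and choose $k$ with $\|u(t_k)-\bar u\|<\delta$. Then $\|u(t)-\bar u\|<\varepsilon$ for all $t\ge t_k$. Hence $u(t)\to\bar u$. ∎

**Remark:**
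Alipour *et al.* state their conclusion as global convergence to $u^*$, and their proof ends with convergence to the optimal solution. Theorem 1 gives the second assertion always, and the first whenever the equilibrium is unique. The first cannot hold otherwise, since any other equilibrium is a constant solution in $\Omega$. Example 1 shows that this case occurs.

## 5. The Neural Network for Variational Inequalities

Let $S$ be the feasible set of (1), with $g$, $A$ and $b$ as before. Let $F:R^n\to R^n$ be continuously differentiable, with $p^T\nabla F(x)p>0$ for all $x\ge0$ and $p\ne0$. The problem is to find $x^*\in S$ such that

$$(x-x^*)^TF(x^*)\ge0\qquad\text{for all }x\in S. \tag{10}$$

**Theorem 2:**
Under these hypotheses, replace $\nabla f$ by $F$ in (2), and let $u^*=(x^*,y^*,z^*)$ be an equilibrium of the resulting network. Then $x^*$ solves (10), $u^*$ is Lyapunov stable on $\Omega$, and every solution starting in $\Omega$ converges to an equilibrium $(x^*,\bar y,\bar z)$. The limit is $u^*$ if the multipliers are unique.

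**Proof:**
Replace $\nabla f$ by $F$ and $\nabla^2f$ by $\nabla F$ throughout. Then (5) gives (10). Section 4 applies unchanged, since it never uses the symmetry of $\nabla^2f$. ∎

## 6. Examples

Both examples have $n=m=1$ and no equality constraint. Neither is used in the proofs.

**Example 1:**
Let $f(x)=\frac12(x+1)^2$ and $g(x)=x$, so that $H=(x+1-y,\ x)$. By (3), the equilibria are the points $(0,y)$ with $0\le y\le1$. The limiting multiplier therefore depends on the initial state.

**Example 2:**
Let $f(x)=\frac12x^2$ and $g(x)=3x+1$. Then $H=(x-3y,\ 3x+1)$, and the only equilibrium is $u^*=0$. For $x\ge0$ and $0\le y\le1$ the network reads

$$\dot x=3y-x,\qquad \dot y=-y.$$

At $x=y=s\in(0,1]$, the derivative of $\frac12\|u\|^2$ is $s^2>0$. So the distance can increase arbitrarily close to the equilibrium.

With $L(x,y)=f(x)-yg(x)$, the function proposed by Bansode *et al.* (2019, Lemma 2.4) is

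$$L(x,y^*)-L(x^*,y)+\tfrac12\|u\|^2=x^2+y+\tfrac12y^2.$$

Its derivative at $(1,1)$ is $2>0$. In the same region, (6) and (8) give

$$E=x^2+\tfrac92y^2+y,\qquad \frac{dE}{dt}=-(x^2+y)-(3y-x)^2\le0.$$

## Conclusions

Under the hypotheses of Alipour *et al.* (2011), stability and convergence on $\Omega$ follow from one Jacobian computation and one energy identity. The argument covers the convex program and the variational inequality together. It also shows that the whole state converges when the multipliers are not unique.
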